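\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}

\title{A Short Proof of the Reward Guarantee for\\
Dynamic Resource Reservation in Cloud Services}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a loss system of $L$ identical servers with packing constraints. Jobs of finitely many types arrive as Poisson processes with rates proportional to $L$, and earn rewards during exponential service times. For this system Psychas and Ghaderi proposed the Dynamic Reservation Algorithm, which aims to keep $g(L)$ spare slots per job type. Their main theorem states that, when $g(L)=\omega(\log L)$ and $g(L)=o(L)$, its steady-state reward is asymptotically at least $1/2$ of the optimum, and at least $1-1/e$ of it under a monotonicity assumption. We give a short, self-contained proof that uses no fluid limits. It rests on the fact that the number of servers usefully assigned to each configuration has zero mean drift in steady state. The proof gives the factor $1-1/e$ without the monotonicity assumption, and for every $g(L)$ with $g(L)\to\infty$ and $g(L)=o(L)$.
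\end{abstract}

\section{Introduction}

A cloud provider packs virtual machines of different shapes and prices into servers of fixed capacity. Each request must be placed or refused when it arrives. A cheap request that is accepted now may occupy room that a more valuable combination of requests would have used later, and the provider usually does not know the demand well enough to divide the servers in advance.

Psychas and Ghaderi~\cite{PG} modeled this problem as a loss system in which the number of servers $L$ and the arrival rates grow in proportion. Their Dynamic Reservation Algorithm (DRA) adds a margin $g(L)$ to the current number of jobs of each type and packs the result greedily. It then steers the servers toward this packing by emptying a few of them at a time. The algorithm does not use the traffic rates. The main theorem of~\cite{PG} (Theorem~4.1 there) assumes that $g(L)$ is $\omega(\log L)$ and $o(L)$. It states that in steady state, as $L\to\infty$, DRA earns at least $1/2$ of the optimal reward. The factor improves to $1-1/e$ if the greedy reward is a nondecreasing function of the workload, which is called the \emph{monotone greedy property}.

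In this paper we prove that theorem, for the same model and the same algorithm, by a direct argument in steady state.

\subsection{Related Work}

The only earlier proof we know is that of~\cite{PG}. It constructs fluid limits and describes them through nested subintervals and stopping times, with estimates that fail with probability $o(L^{-2})$. It then applies a Lyapunov function built from a linear program with geometrically separated weights, and interchanges the limits in time and in $L$. We need none of these steps, and we invoke no result of~\cite{PG}. We do keep several of its ideas: the effective number of servers, the boundedness of its jumps, the use of time intervals too short to exhaust the margin, and the role of migration in emptying servers quickly.

Our other ingredients are also familiar. Separating the quantities that stay finite from those that escape to infinity comes from the work of Hunt and Kurtz on large loss networks~\cite{HK}. For a single resource, slowly growing trunk reservation parameters are known to be asymptotically optimal; see~\cite{HL} and~\cite[Section~3.1]{ZZ}. Stolyar and Zhong~\cite{SZ} analyze sublinear safety stocks on a local scale in an infinite-server packing model. Setting a stationary drift to zero is a standard method; see, e.g.,~\cite{ES}.

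Our static bound starts from the split of job types that gives the factor $1/2$ in~\cite{PG}. We apply it at every greedy step rather than only the last. This yields the classical recursion behind the factor $1-1/e$ for greedy and continuous greedy algorithms~\cite{NWF,Wolsey,CCPV}.

\subsection{Contributions}

We show that, in the model of Section~\ref{sec:model}, the ratio of the steady-state reward of DRA to the optimum converges to a limit of at least $1-1/e$ whenever $g(L)\to\infty$ and $g(L)=o(L)$ (Theorem~\ref{thm:main}).

\textbf{Weaker Assumptions.} The theorem contains both parts of the main theorem of~\cite{PG}. It removes the monotone greedy property, a possibility raised in~\cite[Section~3]{PG}, and the logarithmic lower bound on the margin.

\textbf{Analysis Technique.} We treat the configurations one at a time, in greedy order, and watch the stationary system over a single short window. If a configuration has far fewer servers than the greedy packing asks for, it gains the servers that are drained from elsewhere. Otherwise, the job type that limits it is never rejected, so it grows unless it already has its correct size. In both cases the drift is nonnegative up to a negligible error. Since the mean drift is zero, both kinds of growth must vanish, and this identifies the steady state.

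\subsection{Notations}

Limits are taken as $L\to\infty$ with the model parameters fixed. Constants in $O(\cdot)$ depend only on these parameters. We write $o_P(a_L)$ for a random variable whose ratio to $a_L$ tends to zero in probability. When an estimate is asserted \emph{on} an event, its error term is understood to be multiplied by the indicator of that event. The $j$-th unit vector is $e_j$, and $z^+=\max\{z,0\}$.

\section{Model and Definitions}\label{sec:model}

\textbf{Cloud Model.} There are $L$ identical servers and $J$ job types. Each server has a \emph{configuration} $k\in\calK$, which provides $k_j$ slots for jobs of type $j$. A slot holds at most one job, and a server with no jobs is \emph{empty}. The set $\calK\subset\mathbb{Z}_+^J$ is finite, contains every $e_j$, and is closed under decreasing coordinates. Let $K$ be the largest total number of slots in a configuration.

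\textbf{Traffic and Reward Model.} Type-$j$ jobs arrive as a Poisson process of rate $\lambda_jL$ and have exponential service times of rate $\mu_j$, all independently, where $\lambda_j,\mu_j>0$. The workload is $\rho_j=\lambda_j/\mu_j$. An arriving job is either placed in a slot at once or lost. In service it earns reward at rate $u_j\ge0$, and not all $u_j$ are zero. The reward of a configuration is $U(k)=u\cdot k$.

\begin{definition}[Levels]
List the nonzero configurations as $k^1,\dots,k^C$ in order of decreasing reward, with ties in decreasing lexicographic order. Put $k^{C+1}=0$. A server with configuration $k^i$ is at \emph{level} $i$. We write $X_i$ for the number of servers at level $i$, and $Y_j$ for the number of type-$j$ jobs in the system.
\end{definition}

\textbf{Optimization Objective.} Under a Markov policy $\pi$ the system is a finite continuous-time Markov chain. From any initial state its law therefore converges to a stationary law, which we call the steady state. The reward of the policy is $F^\pi(L)=\E[u\cdot Y]$ in steady state, and $F^\star(L)=\sup_\pi F^\pi(L)$.

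Let $\mathrm{Adm}_j$ be the event that a type-$j$ arrival would be admitted. In steady state, $Y_j$ moves from $v$ to $v+1$ as often as it moves back, so
\begin{equation}\label{eq:balance}
\rho_jL\,\Prob(Y_j=v,\ \mathrm{Adm}_j)=(v+1)\,\Prob(Y_j=v+1).
\end{equation}
For $\epsilon>0$ and $v\ge(\rho_j+\epsilon)L$, this gives $\Prob(Y_j=v+1)\le\frac{\rho_j}{\rho_j+\epsilon}\Prob(Y_j=v)$. Hence
\begin{equation}\label{eq:Yupper}
Y_j/L\le\rho_j+o_P(1).
\end{equation}
Summing \eqref{eq:balance} over $v<\epsilon L$ gives
\begin{equation}\label{eq:Ysmall}
\Prob(Y_j<\epsilon L,\ \mathrm{Adm}_j)\le\epsilon/\rho_j+o(1).
\end{equation}

\section{The Static Problem and its Greedy Solution}

The benchmark is the linear program
\begin{equation}\label{eq:LP}
U^\star=\max\{u\cdot y:\ y\in\operatorname{conv}\calK,\ y\le\rho\}.
\end{equation}
Its value is positive. Fix an optimal solution $y^\star$.

\begin{proposition}\label{prop:opt}
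$F^\star(L)/L\to U^\star$.
\end{proposition}

\begin{proof}
Summing \eqref{eq:balance} over all $v$ gives $\E Y_j\le\rho_jL$. Thus $\E Y/L$ is feasible in \eqref{eq:LP} under every policy, and $F^\star(L)\le LU^\star$.

Conversely, write $y^\star$ as a convex combination $\sum_k\alpha_kk$. Keep $\lfloor\alpha_kL\rfloor$ servers permanently in configuration $k$, and admit a job whenever a slot of its type is free. Type $j$ has $y^\star_jL-O(1)$ slots. For large $L$ and $v+1\le(y_j^\star-\epsilon)L$, equation \eqref{eq:balance} then gives $\Prob(Y_j=v)\le(1-\epsilon/\rho_j)\Prob(Y_j=v+1)$. So $Y_j/L\ge y_j^\star-o_P(1)$ under this policy.
\end{proof}

\subsection{Greedy Solution}

The greedy solution gives each level in turn as large a share of the servers as the remaining servers and the remaining workload allow.

\begin{definition}[Greedy Assignment]
Put $t_0=0$ and, for $i=1,\dots,C$,
\begin{equation}\label{eq:greedy}
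x_i=\min\Big\{1-t_{i-1},\ \min_{j:\,k^i_j>0}\frac{\rho_j-\sum_{\ell<i}x_\ell k^\ell_j}{k^i_j}\Big\},
\qquad t_i=t_{i-1}+x_i .
\end{equation}
Let $I$ be the first level with $t_I=1$, or $I=C$ if there is none. Put $y^{(g)}=\sum_{i\le I}x_ik^i$ and $U^{(g)}=u\cdot y^{(g)}$.
\end{definition}

If $t_I<1$, then $y^{(g)}=\rho$, because the level with configuration $e_j$ takes all the type-$j$ workload that is left.

\begin{theorem}\label{thm:static}
For every workload, $U^{(g)}\ge(1-1/e)\,U^\star$.
\end{theorem}

\begin{proof}
If $t_I<1$, then $U^{(g)}=u\cdot\rho\ge U^\star$. So assume $t_I=1$, and put $f_i=\sum_{\ell\le i}x_\ell U(k^\ell)$.

Fix $i\le I$, and let $S$ be the set of types used up before level $i$, that is, those with $\sum_{\ell<i}x_\ell k^\ell_j=\rho_j$. Since $t_{i-1}<1$, each of $k^1,\dots,k^{i-1}$ contains a type from $S$. Deleting the types in $S$ from any configuration therefore leaves a configuration of reward at most $U(k^i)$. As $y^\star\le\rho$ and $y^\star\in\operatorname{conv}\calK$,
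\[
U^\star=\sum_{j\in S}u_jy^\star_j+\sum_{j\notin S}u_jy^\star_j\le f_{i-1}+U(k^i).
\]
Hence $U^\star-f_i\le(1-x_i)(U^\star-f_{i-1})$. Iterating, $U^\star-f_I\le U^\star\prod_{i\le I}(1-x_i)\le U^\star/e$.
\end{proof}

\section{Dynamic Reservation Algorithm}

We now state the algorithm of~\cite{PG} in terms of levels. Write $g=g(L)>0$ for its margin.

\textbf{Greedy Plan.} Starting from the residuals $r^0_j=Y_j+g$, define for $i=1,\dots,C$
\begin{equation}\label{eq:plan}
\hat X_i=\min\Big\{L-\sum_{\ell<i}\hat X_\ell,\ \min_{j:\,k^i_j>0}\big\lceil r^{i-1}_j/k^i_j\big\rceil^+\Big\},
\qquad r^i_j=r^{i-1}_j-\hat X_ik^i_j ,
\end{equation}
and put $\hat X_{C+1}=0$. We call $\hat X$ the \emph{plan}. Level $i$ is \emph{short} if $X_i<\hat X_i$. Let $\iota$ be the first short level, or $\iota=C$ if no level is short.

The servers of a level are ordered by the time at which they joined it. The oldest
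\[
Z_i=\min\{X_i,\hat X_i\}
\]
servers of level $i$ are \emph{effective}. Let $\calE_i$ be the set of effective servers at levels $1,\dots,i$. Servers are also ranked. An effective server outranks the effective servers of earlier levels, and the servers that are not effective share the highest rank.

\textbf{Reassignment.} The plan is computed initially, and again after each admission or departure. Then, as long as some level is short and some empty server lies outside $\calE_\iota$, one such server is moved to level $\iota$. The index $\iota$ and the effective servers are updated after each move.

\textbf{Classification.} When reassignment stops, the newest server of each level is put in the \emph{Reject Group} if it lies outside $\calE_\iota$. All other servers form the \emph{Accept Group}.

\textbf{Arrivals.} A job is placed in a free slot of its type in the Accept Group. If there is none, it is rejected.

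\textbf{Departures.} Suppose a type-$j$ job departs from the Accept Group while the Reject Group holds a type-$j$ job. Then, before the plan is recomputed, a type-$j$ job migrates into the vacated slot. It comes from a server of highest rank among the Reject Group servers that hold this type.

All choices left open may be made by any rule that depends on the current state, possibly at random.

\begin{remark}
Formula \eqref{eq:plan} is the Greedy Placement Algorithm (GPA) of~\cite{PG}. GPA selects the first configuration that avoids the types discarded so far, gives it the number of servers in \eqref{eq:plan}, and discards a type attaining the inner minimum. A discarded type has a nonpositive residual unless the servers have run out, so \eqref{eq:plan} gives zero to every level that GPA skips. Reassignment and Classification together are the subroutine CRA of~\cite{PG}. There the newest server has index~$1$, and $\calE_\iota$ is the set of servers of rank at most $I^\star$. Where the pseudocode and the prose of~\cite{PG} differ (a negative quotient in GPA, and the starting value of a counter in CRA), we follow the prose.
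\end{remark}

If level $i$ is short, then $\calE_\iota\subseteq\calE_i$. The rules therefore give the following property between events.
\begin{itemize}
\item[$(\ast)$] If level $i$ is short, then every server outside $\calE_i$ is nonempty, outranks all of $\calE_i$, and belongs to the Reject Group if it is the newest of its level.
\end{itemize}
We need two more deterministic facts.

\begin{lemma}\label{lem:plan}
Every residual satisfies $r^i_j>-K$. Further, if $Y_a$ is increased by one, then
\begin{itemize}
\item[(a)] the plan and the residuals change by $O(1)$;
\item[(b)] $\hat X_i$ does not decrease at any level with $k^i_a>0$;
\item[(c)] $\hat X_1,\dots,\hat X_i$ do not change if $r^i_a>0$ before the increase.
\end{itemize}
\end{lemma}

\begin{proof}
If level $i$ lowers the residual of type $j$, then $\hat X_i\le\lceil r_j^{i-1}/k^i_j\rceil$, so $r^i_j>-k^i_j\ge-K$. For (a), the absolute changes $d_i$ of $\hat X_i$ satisfy $d_i\le1+K\sum_{\ell<i}d_\ell$.

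For (b) and (c), let $\ell$ be the first level at which the plan changes, if there is one. At this level only the type-$a$ term of \eqref{eq:plan} has changed, and it has grown. So this term attained the minimum before the increase, and $\hat X_\ell$ grows. Before the increase we therefore had $r^i_a\le0$ for all $i\ge\ell$, which gives (c). We also had $\hat X_i=0$ for all $i>\ell$ with $k^i_a>0$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:jumps}
Each arrival or departure causes $O(1)$ reassignments.
\end{lemma}

\begin{proof}
Fix $i\le C$. Let $D=\sum_{\ell\le i}\hat X_\ell-|\calE_i|\ge0$, and let $Q$ be the number of empty servers outside $\calE_i$. When reassignment stops, $\min\{D,Q\}=0$. The next event empties at most one server and changes the plan by $O(1)$, so $\min\{D,Q\}=O(1)$ when reassignment starts again.

A reassignment never removes a server from $\calE_i$, since an effective server can only move to an earlier level, where it is again effective. So reassignments raise neither $D$ nor $Q$. Each move to level $i$ lowers both by one, and there are thus $O(1)$ such moves.
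\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose $g(L)\to\infty$ and $g(L)=o(L)$. Then, for every workload $\rho$,
\[
\lim_{L\to\infty}\frac{F^{\mathrm{DRA}}(L)}{F^\star(L)}=\frac{U^{(g)}}{U^\star}\ge1-\frac1e .
\]
\end{theorem}

The next two sections prove it. They assume these conditions on $g$, and that $L$ is large.

\section{Short Windows under DRA}\label{sec:windows}

We uniformize the chain at rate $\Lambda L$, where $\Lambda=\sum_j(\lambda_j+K\mu_j)$. In one \emph{step}, a type-$j$ job arrives with probability $\lambda_j/\Lambda$, any given type-$j$ job departs with probability $\mu_j/(\Lambda L)$, and otherwise nothing happens. We run this discrete chain from the steady state, so it is stationary.

Put $W_i=X_i-\hat X_i$. By Lemmas~\ref{lem:plan} and~\ref{lem:jumps}, there is a constant $B$ such that $X_i$, $\hat X_i$, $Z_i$, $W_i$ and $r^i_j$ each move by at most $B$ during a step, intermediate stages of reassignment included.

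\subsection{Choice of the Window}

We choose a scale $n$ on which each $W_i$ is either of order one or much larger than $n$.

\begin{lemma}\label{lem:window}
Every sequence $L\to\infty$ has a subsequence along which there are integers $n=n(L)\to\infty$ with $n^3\le g$ such that
\begin{equation}\label{eq:gap}
\lim_{M\to\infty}\limsup_{L\to\infty}\gamma_L(M)=0,
\qquad\text{where }\ \gamma_L(M)=\sum_{i\le C}\Prob(M<|W_i|\le2n^2).
\end{equation}
\end{lemma}

\begin{proof}
By a diagonal argument, pass to a subsequence on which $\Prob(|W_i|=w)\to q_i(w)$ for all $i$ and all integers $w\ge0$. Then $\sum_wq_i(w)\le1$. Let $n\to\infty$ so slowly that $n^3\le g$ and $\sum_i\sum_{w\le2n^2}|\Prob(|W_i|=w)-q_i(w)|\to0$. Then $\limsup_L\gamma_L(M)\le\sum_i\sum_{w>M}q_i(w)$, which tends to zero as $M\to\infty$.
\end{proof}

We work along such a subsequence. The \emph{window} consists of the times $s=0,\dots,n$, and $\Delta V=V(n)-V(0)$ denotes the change of a quantity $V$ over it. A quantity with no time argument is evaluated at time $0$. For quantities divided by $L$ the choice of time does not matter, because $n=o(L)$.

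\begin{definition}
A level $i\le C$ is \emph{starved} if $W_i(0)<-n^2$, \emph{overstocked} if $W_i(0)>n^2$, and \emph{balanced} otherwise.
\end{definition}

Since $Bn<n^2$, a starved or overstocked level keeps the sign of $W_i$ throughout the window, and a balanced level keeps $|W_i|\le2n^2$. By stationarity, for each $s\le n$,
\begin{equation}\label{eq:balanced}
\Prob\big(|W_i(s)|>M\text{ for some balanced level }i\big)\le\gamma_L(M).
\end{equation}
In particular, $W_i(0)$ and $W_i(n)$ are $o_P(n)$ on the event that level $i$ is balanced.

\subsection{Admissions over the Window}

\begin{lemma}\label{lem:admit}
Suppose none of the levels $1,\dots,i$ is starved. If a type-$j$ job is rejected in the window, then $r^i_j>0$ throughout the window.
\end{lemma}

\begin{proof}
At the rejection, all free type-$j$ slots lie in the Reject Group, so there are at most $CK$ of them. Also $X_\ell\ge\hat X_\ell-2n^2$ for $\ell\le i$. At that moment, therefore,
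\[
r^i_j=Y_j+g-\sum_{\ell\le i}\hat X_\ell k^\ell_j\ \ge\ g-CK-2CKn^2\ >\ Bn,
\]
because $g\ge n^3$. The residual moves by at most $Bn$ in the window.
\end{proof}

In the step after time $s$, the number of type-$j$ arrivals minus the number of type-$j$ departures has conditional mean $\mu_j(\rho_j-Y_j(s)/L)/\Lambda$. The deviations from these means are bounded martingale differences, so their sum over the window has variance $O(n)$. Hence, on the event that no type-$j$ job is rejected in the window,
\begin{equation}\label{eq:lln}
\frac{\Delta Y_j}{n}=\frac{\mu_j}{\Lambda}\Big(\rho_j-\frac{Y_j}{L}\Big)+o_P(1).
\end{equation}

\subsection{Migrations over the Window}\label{sec:drain}

Fix $i\le C$, and let $A$ be the event that $i$ is the first starved level. On $A$, call a level \emph{draining} if it comes after $i$, or if it comes before $i$ and is overstocked. Level $i$ is short throughout the window, and servers move only to the first short level. So no server joins a draining level. By $(\ast)$, the newest server of a draining level is always nonempty and in the Reject Group.

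Let $R$ be the number of servers that leave draining levels during the window, with $R=0$ outside $A$.

\begin{proposition}\label{prop:drain}
If $R=o_P(n)$, then on $A$ the draining levels contain $o_P(L)$ servers.
\end{proposition}

The obstacle is that the balanced levels before $i$ also compete for migrations. They may release servers and take them back again, without any net progress. The next lemma gives a fixed pattern of events that outlasts this competition.

\begin{lemma}\label{lem:pattern}
Let $M\ge1$ be an integer and $h=CKM+1$. Suppose that $A$ holds, and that at a time $s\le n-2h$
\begin{itemize}
\item every balanced level $\ell$ has $W_\ell(s)\le M$, and
\item the newest server of some draining level holds a job of type $a$.
\end{itemize}
Suppose the next $2h$ steps consist of $h$ repetitions of a type-$a$ arrival followed by a type-$a$ departure from the Accept Group. Then a job migrates out of a draining level during these steps.
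\end{lemma}

\begin{proof}
Suppose not. Then the given server keeps its type-$a$ job, and stays in the Reject Group and outside $\calE_i$. So each of the $h$ departures causes a migration, whose source lies outside $\calE_i$ by $(\ast)$. The source is not at a draining level. Nor is it at level $i$, where all servers are effective. It is therefore the newest server of a balanced level $\ell<i$ that has $k^\ell_a>0$, and $X_\ell>\hat X_\ell$ just before the departure. We show that each such level supplies at most $KM$ migrations, which contradicts $h>CKM$.

First, $\hat X_\ell$ has the same value $b$ just before each departure, and $\hat X_\ell\le b$ at all times from $s$ to $s+2h$. Indeed, if all $h$ arrivals are admitted, then $Y$ alternates between $Y(s)$ and $Y(s)+e_a$, and Lemma~\ref{lem:plan}(b) applies. If one is rejected, then $r_a^{i-1}>0$ throughout by Lemma~\ref{lem:admit}, and $\hat X_\ell$ is constant by Lemma~\ref{lem:plan}(c).

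A server can thus join level $\ell$ only when $X_\ell<b$. Once $X_\ell\le b$, this inequality persists and the level supplies no more migrations. While $X_\ell>b$, its newest server is in the Reject Group by $(\ast)$. That server receives no jobs, and it remains the newest until it leaves the level. Since $X_\ell(s)-b\le W_\ell(s)\le M$, at most $M$ servers of the level act as sources, each at most $K$ times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drain}]
Let $N\le n$ be the number of migrations out of draining levels in the window, with $N=0$ outside $A$. The newest server of a draining level receives no jobs and remains the newest until it leaves. Hence $N\le K(R+C)$, and $\E N=o(n)$ by bounded convergence.

Fix a level $m$ and constants $0<\epsilon<\eta$. Let $A'$ be the event that $A$ holds, $m$ is draining, and $X_m\ge\eta L$. It suffices to show that $\Prob(A')\to0$. Let $A''\subseteq A'$ be the event that, in addition, $Y_a\ge\epsilon L$ for every type $a$ with $k^m_a>0$. On $A'\setminus A''$, some type $a$ has $Y_a<\epsilon L$ and more than $CK$ free slots, so $\mathrm{Adm}_a$ holds. By \eqref{eq:Ysmall},
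\begin{equation}\label{eq:Aprime}
\Prob(A')\le\Prob(A'')+\epsilon\sum_a1/\rho_a+o(1).
\end{equation}

The event $A''$ is determined at time $0$. On it, level $m$ has servers throughout the window, so at each time its newest server holds a job of some type $a$ with $k^m_a>0$. For each such type, the Accept Group always holds at least $\epsilon L-n-CK\ge\epsilon L/2$ jobs. Each step of the pattern in Lemma~\ref{lem:pattern} therefore has conditional probability at least
\[
p=\min_a\min\{\lambda_a,\epsilon\mu_a/2\}/\Lambda>0 .
\]
Fix $M$ and cut the window into blocks of $2h$ steps. Applying Lemma~\ref{lem:pattern} and \eqref{eq:balanced} at the start of each block gives
\[
\E N\ \ge\ \Big\lfloor\frac{n}{2h}\Big\rfloor\,p^{2h}\,\big(\Prob(A'')-\gamma_L(M)\big).
\]
Since $\E N=o(n)$, we get $\limsup_L\Prob(A'')\le\limsup_L\gamma_L(M)$. Letting $M\to\infty$ and using \eqref{eq:gap} shows that $\Prob(A'')\to0$. Now let $\epsilon\to0$ in \eqref{eq:Aprime}.
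\end{proof}

\section{Convergence Analysis}

We now show that the steady state concentrates at the greedy assignment.

\begin{theorem}\label{thm:conv}
If $g(L)\to\infty$ and $g(L)=o(L)$, then in steady state under DRA, $Y/L\to y^{(g)}$ in probability.
\end{theorem}

It is enough to prove this along the subsequences given by Lemma~\ref{lem:window}, since every sequence of values of $L$ contains one. We fix such a subsequence and proceed level by level.

\begin{proposition}\label{prop:induct}
For each $i\le I$:
\begin{itemize}
\item[(a)] $Z_i/L$ and $\hat X_i/L$ converge to $x_i$ in probability;
\item[(b)] if $i<I$, then $\Prob(\text{level $i$ is starved})\to0$ and $\Delta\hat X_i=o_P(n)$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (a) and (b) for all levels before $i$, and take $A$ and $R$ as in Section~\ref{sec:drain}. The event that an earlier level is starved has vanishing probability, and we absorb it in the $o_P$ terms. Apart from this event, level $i$ is starved exactly on $A$.

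By Lemma~\ref{lem:plan}, the type-$j$ term of \eqref{eq:plan} is within $K$ of $r^{i-1}_j/k^i_j$. Using (a) for earlier levels and $g=o(L)$, we see that the terms of \eqref{eq:plan}, divided by $L$, equal
\begin{equation}\label{eq:terms}
1-t_{i-1}+o_P(1)\qquad\text{and}\qquad
\frac{Y_j/L-\sum_{\ell<i}x_\ell k^\ell_j}{k^i_j}+o_P(1).
\end{equation}
Comparing with \eqref{eq:greedy} and using \eqref{eq:Yupper} gives
\begin{equation}\label{eq:upper}
Z_i/L\le\hat X_i/L\le x_i+o_P(1).
\end{equation}
So $\delta:=|x_i-\hat X_i/L|$ satisfies $\delta=x_i-\hat X_i/L+o_P(1)$.

\medskip\noindent\textbf{Drift on $A$.}
Here $Z_i=X_i$ throughout the window. The total number of servers is fixed, and the draining levels lose $R$ of them. By (b) for earlier levels and \eqref{eq:balanced},
\begin{equation}\label{eq:driftA}
\Delta Z_i=R-\sum_{\ell<i,\ \ell\text{ balanced}}(\Delta\hat X_\ell+\Delta W_\ell)=R+o_P(n).
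\end{equation}

\noindent\textbf{Drift on $A^c$.}
If level $i$ is overstocked, then $Z_i=\hat X_i$ throughout the window. If it is balanced, then $|Z_i-\hat X_i|\le|W_i|=o_P(n)$ at both ends. In either case,
\begin{equation}\label{eq:track}
\Delta Z_i=\Delta\hat X_i+o_P(n).
\end{equation}
Choose a term that attains the minimum in \eqref{eq:plan} at time $n$. Then $\Delta\hat X_i$ is at least the change in that term over the window.

If it is the first term, then $\Delta\hat X_i\ge-\sum_{\ell<i}\Delta\hat X_\ell=o_P(n)$. Also $\delta=o_P(1)$, by \eqref{eq:terms} and $x_i\le1-t_{i-1}$.

If it is the term of type $j$, then \eqref{eq:terms} and \eqref{eq:greedy} give $\delta\le(\rho_j-Y_j/L)/k^i_j+o_P(1)$. Moreover $r^i_j(n)\le0$, so by Lemma~\ref{lem:admit} no type-$j$ job is rejected in the window. By (b) for earlier levels, $\Delta r_j^{i-1}=\Delta Y_j+o_P(n)$. Now \eqref{eq:lln} gives
\[
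\frac{\Delta\hat X_i}{n}\ \ge\ \frac{\Delta Y_j}{n\,k^i_j}-o_P(1)\ \ge\ \frac{\mu_j}{\Lambda}\,\delta-o_P(1).
\]

\noindent\textbf{Zero mean drift.}
Put $c=\min_j\mu_j/\Lambda$. Together with \eqref{eq:driftA} and \eqref{eq:track}, these bounds give
\begin{equation}\label{eq:drift}
\frac{\Delta Z_i}{n}\ \ge\ \frac Rn+c\,\delta\,\mathbf 1_{A^c}-o_P(1).
\end{equation}
The left side is bounded by $B$ in absolute value, and it has mean zero by stationarity. By \eqref{eq:drift}, its negative part tends to zero in probability, and hence in mean. Its positive part has the same mean. It follows that
\begin{equation}\label{eq:vanish}
\Delta Z_i=o_P(n),\qquad R=o_P(n),\qquad \delta\,\mathbf 1_{A^c}=o_P(1).
\end{equation}

On $A^c$ we have $Z_i\ge\hat X_i-n^2$, so $Z_i/L\ge x_i-o_P(1)$. On $A$, Proposition~\ref{prop:drain} shows that all but $o_P(L)$ servers are at level $i$ or at balanced levels before it. Thus, on $A$,
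\begin{equation}\label{eq:full}
\frac{Z_i}{L}=\frac{X_i}{L}\ \ge\ 1-\sum_{\ell<i}\frac{\hat X_\ell+n^2}{L}-o_P(1)=1-t_{i-1}-o_P(1).
\end{equation}
Since $1-t_{i-1}\ge x_i$, these two lower bounds and \eqref{eq:upper} prove (a).

If $i<I$, then $1-t_{i-1}>x_i$, so \eqref{eq:full} and \eqref{eq:upper} force $\Prob(A)\to0$. Then \eqref{eq:track} and \eqref{eq:vanish} give $\Delta\hat X_i=o_P(n)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The bound $r^I_j>-K$ says that $Y_j>\sum_{i\le I}\hat X_ik^i_j-g-K$. By Proposition~\ref{prop:induct}(a), $Y_j/L\ge y_j^{(g)}-o_P(1)$.

If $t_I<1$, then $y^{(g)}=\rho$, and \eqref{eq:Yupper} is the matching upper bound. If $t_I=1$, then counting slots gives
\[
Y_j\le\sum_{i\le I}Z_ik^i_j+K\Big(L-\sum_{i\le I}Z_i\Big)=Ly^{(g)}_j+o_P(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0\le Y_j/L\le K$, Theorem~\ref{thm:conv} gives $F^{\mathrm{DRA}}(L)/L\to U^{(g)}$. Combine this with Proposition~\ref{prop:opt} and Theorem~\ref{thm:static}.
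\end{proof}

\section{Conclusions}

For Poisson arrivals, exponential service times, and any margin with $g(L)\to\infty$ and $g(L)=o(L)$, DRA asymptotically earns the greedy reward in steady state. This reward is always at least $1-1/e$ of the optimum. The stochastic part of the proof comes down to the drift inequality \eqref{eq:drift}, applied once per configuration, and the counting argument of Lemma~\ref{lem:pattern}.

The argument concerns only the steady state. It gives no rate of convergence in $L$, and it does not describe the transient behavior that the fluid analysis of~\cite{PG} also addresses.

\end{document}
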